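\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Sharp Minimax Rates for One Coordinate of the Minimizer in Highly Smooth Zeroth-Order Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

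\begin{document}
\maketitle

\begin{abstract}
We ask how accurately one prescribed coordinate of the minimizer can be learned from $T$ noisy values of a strongly convex function on $\R^d$. For every fixed smoothness order $\beta>2$, measured in multilinear operator norm, the minimax root-mean-square error is
\[
\Theta_\beta\!\left(\min\left\{1,\;
T^{-\frac{\beta-1}{2\beta}}
+\frac1{\sqrt d}\Big(\frac{d^2}{T}\Big)^{\frac{2\beta-3}{2\beta}}
+\Big(\frac{d^2}{T}\Big)^{\frac{(\beta-1)^2}{2\beta}}\right\}\right)
\]
for all $d$ and $T$. At constant accuracy, one coordinate costs order $d^2$ queries, as much as the whole minimizer. At high accuracy the dimension disappears: the one-dimensional rate sets in at $T\asymp d^{\max\{3,\,2+2/(\beta-2)\}}$. The lower bound covers all randomized adaptive algorithms. The upper bound expands the coordinate into tree-shaped contractions of derivatives and estimates each one by an exact telescoping identity across bandwidths.
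\end{abstract}

\section{Introduction}

We consider the problem of estimating
\[
\psi(f)=\ip{u}{x_f^\star},\qquad x_f^\star=\operatorname*{arg\,min}_{x\in\R^d}f(x),
\]
where $u$ is a given unit vector and $f$ is strongly convex and smooth of order $\beta>2$. An algorithm chooses $T$ points adaptively and sees the value of $f$ at each, plus independent standard Gaussian noise. This is the position of an experimenter who must commit now to the optimal level of one factor and can tune the other $d-1$ later. Those factors are nuisance parameters, but they interact with the factor of interest in an unknown way.

The cost of the whole minimizer is now known. The lower bounds of \citet{source} and \citet{loginov} match the upper bound of \citet{acpt}, so the minimax root-mean-square distance to $x_f^\star$ has order $(d^2/T)^{(\beta-1)/(2\beta)}$ for $T\ge d^2$. The argument of \citet{source} rests on a competition among coordinates: a query may favor any one hidden sign, but only at the expense of the others. It does not constrain a learner who wants only one coordinate. In their hard family, such a learner can query along one axis and ignore the rest.

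Let $\cR_\beta(T,d)$ be the minimax root-mean-square error for $\psi(f)$. The one-dimensional lower bound and the whole-vector upper bound give
\begin{equation}\label{eq:bracket}
T^{-\frac{\beta-1}{2\beta}}\ \lesssim\ \cR_\beta(T,d)\ \lesssim\ d^{\frac{\beta-1}{\beta}}\,T^{-\frac{\beta-1}{2\beta}}.
\end{equation}
We know of no sharper earlier bound in this model. The bracket leaves the entire dependence on dimension undetermined.

Theorem~\ref{thm:main} gives the exact order, and neither side of \eqref{eq:bracket} is sharp in general. The number of queries needed for small error $\eps$ is
\begin{equation}\label{eq:query}
\Theta_\beta\!\left(
\eps^{-\frac{2\beta}{\beta-1}}
+d^{\frac{3(\beta-2)}{2\beta-3}}\eps^{-\frac{2\beta}{2\beta-3}}
+d^2\eps^{-\frac{2\beta}{(\beta-1)^2}}\right).
\end{equation}
For Lipschitz Hessians this is $\Theta(\eps^{-3}+d^2\eps^{-3/2})$, whereas the whole vector costs $\Theta(d^2\eps^{-3})$. More smoothness lowers the budget at which the nuisance coordinates become free, but only until $\beta=4$. From there on, that budget is $d^3$. Table~\ref{tab} compares the available guarantees.

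The lower bound adds two mechanisms to the radial family of \citet{source}. A hidden row of the Hessian makes $\psi(f)$ proportional to the inner product of two vectors, neither of which can be learned. A small bump at the unknown minimizer shifts $\psi(f)$ while lying in a region that no query is likely to reach.

The main obstacle is the upper bound. One Newton correction is not enough, and higher corrections require applying derivatives of $f$ to vectors that are themselves estimated. At the necessary bandwidths, these estimates contain far more noise than signal. Moreover, a finite difference is not linear in its direction, so sample splitting does not remove the resulting bias. We resolve this with an identity that is exact for the means of the noisy computations, however nonlinear they are. Each of its terms pairs a small residual with the mean of a nearly symmetric random vector. The small residual controls the variance, and the symmetry cancels the nonlinear bias.

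Section~\ref{sec:setup} states the result, Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two halves, and Section~\ref{sec:scope} discusses its boundaries. The appendices prove four auxiliary lemmas.

\begin{table}[t]
\centering\small
\caption{Root-mean-square error for one coordinate when $T\ge d^2$. Here $h=(d^2/T)^{1/(2\beta)}$ and $s=T^{-1/(2\beta)}$. The last column is the budget from which the stated bound has the one-dimensional order, uniformly in $d$.}
\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Result & Bound & Budget\\
\midrule
One dimension \citep{pt} & $\Omega(s^{\beta-1})$ & ---\\
Whole vector \citep{acpt} & $O(h^{\beta-1})$ & never\\
One Newton correction (Section~\ref{sec:scope}) & $O(s^{\beta-1}+h^{2\beta-3})$ & $d^{4+2/(\beta-2)}$\\
\midrule
\textbf{This paper} & $\Theta(s^{\beta-1}+h^{2\beta-3}/\sqrt d+h^{(\beta-1)^2})$ & $d^{\max\{3,\,2+2/(\beta-2)\}}$\\
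\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Highly smooth zeroth-order optimization.}
\citet{pt} found the optimal power of $T$. The dependence on dimension was reduced by \citet{apt} and \citet{acpt}, and the latter bound was proved optimal by \citet{source} and \citet{loginov}. The last paper also treats Hilbert--Schmidt smoothness, parallel rounds and persistent errors. All these results measure the error of the whole vector. A different scalar target, the minimum value, is studied by \citet{bgz} and \citet{apt}.

\paragraph{One parameter among many.}
Correcting a pilot estimate with an approximate row of the inverse Hessian is standard in high-dimensional regression \citep{zz}. \citet{lin} study one coefficient of a linear model under adaptive data collection. \citet{robins} go beyond one correction using higher-order influence functions at several resolutions. Our expansion follows these ideas. In our setting, however, the derivatives are available only through noisy finite differences.

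\paragraph{Smooth functionals.}
Given $n$ observations of a Gaussian mean in $\R^d$, the worst known functional of smoothness $\gamma$ is estimable at rate $n^{-1/2}+(d/n)^{\gamma/2}$ \citep{nemirovski,kz}. The lower bounds there place bumps at parameter values that cannot be resolved. Our third term is the analogue of $(d/n)^{\gamma/2}$, and our hidden bump adapts that idea to an unknown function. Our middle term has no counterpart in that rate.

\paragraph{Residuals, levels and messages.}
The estimator borrows three further devices: weighting a residual by an adjoint solution \citep{br}, telescoping over levels of accuracy \citep{giles}, and a Bethe-type functional that is stationary at the exact messages of a tree \citep{yfw}.

\section{Problem formulation and main result}\label{sec:setup}

Fix $\beta>2$ and put $k=\lceil\beta\rceil-1$. Vectors carry the Euclidean norm and multilinear maps the operator norm. Let $[g]_\beta$ be the least $L$ such that $\norm{D^kg(x)-D^kg(y)}\le L\norm{x-y}^{\beta-k}$ for all $x,y$. The constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\beta$.

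\begin{definition}[The class of \citealp{source}]
$\cF_\beta(d)$ consists of the $f\in C^k(\R^d)$ with $I\preceq\nabla^2f\preceq3I$, $[f]_\beta\le1$ and $\norm{x_f^\star}\le1$.
\end{definition}

A call at $z\in\R^d$ returns $f(z)+\xi$ with a fresh $\xi\sim N(0,1)$. Define
\[
\cR_\beta(T,d)=\inf\ \sup_{f\in\cF_\beta(d)}\big(\E_f|\widehat\psi-\psi(f)|^2\big)^{1/2},
\]
where the infimum is over randomized adaptive algorithms making at most $T$ calls. By rotation invariance, this does not depend on $u$. Throughout, write
\begin{equation}\label{eq:scales}
s=T^{-\frac1{2\beta}},\qquad
h=\min\Big\{1,\Big(\frac{d^2}T\Big)^{\frac1{2\beta}}\Big\},\qquad
r=h^{\beta-1},\qquad q=h^{\beta-2}.
\end{equation}
The whole minimizer can be estimated to accuracy $r$, and one row of the Hessian to accuracy $q$.

\begin{theorem}[Sharp rate for one coordinate]\label{thm:main}
For every fixed $\beta>2$ and all integers $d,T\ge1$,
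\[
\cR_\beta(T,d)\ \asymp\ \eps_T:=s^{\beta-1}+\frac{qr}{\sqrt d}+r^{\beta-1}.
\]
\end{theorem}

\begin{corollary}[Query complexity and threshold]
For $0<\eps\le c$, the least $T$ with $\cR_\beta(T,d)\le\eps$ has the order \eqref{eq:query}. For $T\ge d^2$,
\[
\cR_\beta(T,d)\lesssim\cR_\beta(T,1)
\quad\Longleftrightarrow\quad
T\gtrsim d^{\max\{3,\,2+2/(\beta-2)\}}.
\]
\end{corollary}

\begin{proof}
A sufficiently small error forces $h<1$. Solving for $T$ in each term of $\eps_T$ then gives \eqref{eq:query}. For $T\ge d^2$,
\[
\frac{\eps_T}{s^{\beta-1}}
=1+\Big(\frac{d^3}{T}\Big)^{\frac{\beta-2}{2\beta}}
+\Big(\frac{d^{2+2/(\beta-2)}}{T}\Big)^{\frac{(\beta-1)(\beta-2)}{2\beta}},
\]
which gives the second claim.
\end{proof}

\paragraph{Results used from earlier work.}
We use two facts from \citet[Theorem~3.2 and Lemma~D.2]{source}.
\begin{itemize}
\item[(F1)] $T$ calls suffice to find $x_0$ in the unit ball with $\E\norm{x_0-x_f^\star}^2\le Cr^2$.
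\item[(F2)] Suppose a $1$-strongly convex function has its minimizer in the unit ball. If gradient estimates on that ball have conditional bias at most $B$ and second moment at most $M$, then $n$ steps of weighted projected stochastic gradient descent give expected objective error at most $B^2+4M/(n+1)$.
\end{itemize}

\section{Matching lower bound}\label{sec:lower}

We prove the three terms separately. Take $u=e_1$ and write $x=(x_1,y)$. Following \citet{source}, fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. A \emph{bump} is any translate of
\[
x\mapsto\big(b^{\beta-1}\ip vx+b^{\beta-2}x_1\ip wx\big)\,\chi(\norm x^2/b^2),
\qquad 0<b\le1,\quad\norm v,\norm w\le2.
\]

\begin{lemma}[Admissibility]\label{lem:adm}
There is $a=a_\beta\in(0,1/8]$ such that, for any bumps $G_1,G_2$, the function $f=\norm\cdot^2-a(G_1+G_2)$ satisfies $I\preceq\nabla^2f\preceq3I$ and $[f]_\beta\le1$.
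\end{lemma}

The proof is in Appendix~\ref{app:adm}. Such an $f$ belongs to $\cF_\beta(d)$ as soon as it has a stationary point in the unit ball.

\subsection{The one-dimensional term}

The functions $\norm x^2\mp as^{\beta-1}x_1\chi(\norm x^2/s^2)$ have minimizers $\pm\frac a2s^{\beta-1}e_1$ and differ by at most $2as^\beta$. By the chain rule, the Kullback--Leibler divergence between their transcripts is at most $2a^2Ts^{2\beta}\le1/32$. The two-point method gives $\cR_\beta\gtrsim s^{\beta-1}$.

Since $h\le d^{1/\beta}s$, this proves the whole lower bound when $d$ is at most a constant. Assume from now on that $d$ is large, and put $D=d-1$.

\subsection{A hidden row of the Hessian}

For $v,w\in\R^D$, let
\[
f_{v,w}(x)=\norm x^2-a\big(r\ip vy+qx_1\ip wy\big)\chi(\norm x^2/h^2).
\]
On $\norm x<h/2$, the stationarity equations are $2x_1=aq\ip wy$ and $2y=arv+aqx_1w$. If $\norm v,\norm w\le2$, their solution has norm at most $2ar\le h/4$. Hence $f_{v,w}\in\cF_\beta(d)$ and
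\begin{equation}\label{eq:psi}
\psi(f_{v,w})=\frac{a^2qr\,\ip vw}{4-a^2q^2\norm w^2}.
\end{equation}
Draw $v,w$ independently from $N(0,I/D)$, and run any algorithm on $f_{v,w}$. Let $\cH$ consist of its random seed and transcript.

\begin{lemma}[Unresolved subspaces]\label{lem:post}
There are subspaces $V,W$ of dimension at least $3D/4$, determined by $\cH$, with the following properties. Given $(\cH,w)$, the vector $v$ is Gaussian with covariance at least $P_V/(2D)$, where $P_V$ is the orthogonal projection. Given $(\cH,v)$, the vector $w$ is Gaussian with covariance at least $P_W/(2D)$. The statement about $v$ also holds when $w$ is fixed at $0$.
\end{lemma}

\begin{proof}
Each query is a function of the seed and earlier observations. The likelihood is therefore that of a Gaussian linear model with the realized design. Given $(\cH,w)$, the precision matrix of $v$ is $DI+J$, where $J$ is a sum of at most $T$ matrices $a^2r^2\chi^2yy^\top$. Thus
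\[
\operatorname{tr}J\le a^2Th^{2\beta}\le a^2d^2\le D^2/4.
\]
At most $D/4$ eigenvalues of $J$ exceed $D$. Let the remaining eigenvectors span $V$. The same argument applies to $w$, because $q|x_1|\norm y\le h^\beta$ on the support of the cutoff.
\end{proof}

Suppose a Gaussian vector $X$ has covariance at least $P_E/(2D)$, with $\dim E\ge D/2$. It is the sum of a $N(0,P_E/(2D))$ vector and an independent one. So for every $z$, Anderson's inequality gives
\begin{equation}\label{eq:small}
\Pr\big(\norm{P_E(X-z)}\le\tfrac14\big)
\le\Pr\big(\norm{N(0,P_E)}^2\le D/8\big)\le e^{-cD}.
\end{equation}

Apply this to $w$ with $E=V\cap W$. Except with probability $Ce^{-cD}$, we have $\norm{P_Vw}\ge1/4$ and $\norm w\le2$. Given such a pair $(\cH,w)$, the output is fixed, while the right side of \eqref{eq:psi} is Gaussian with standard deviation at least $a^2qr/(16\sqrt{2D})$. They differ by at least $cqr/\sqrt d$ with conditional probability at least $1/2$. Discarding the event $\norm v>2$ costs a further $e^{-cD}$. Therefore $\cR_\beta\gtrsim qr/\sqrt d$.

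\subsection{A bump at the hidden minimizer}\label{sec:bump}

If $r\le s$, the term $r^{\beta-1}$ is already covered. Otherwise $T\le d^{2+2/(\beta-2)}$. Fix $w=0$, and set
\[
x_v=(0,arv/2),\qquad\delta=ar/8,\qquad
f_v^\pm(x)=f_{v,0}(x)\mp a\delta^{\beta-1}x_1\chi(\norm{x-x_v}^2/\delta^2).
\]
For $\norm v\le2$, both cutoffs equal one near $x_v\pm\frac a2\delta^{\beta-1}e_1$. This point is stationary for $f_v^\pm$, so $f_v^\pm\in\cF_\beta(d)$ and $\psi(f_v^\pm)=\pm\frac a2\delta^{\beta-1}$.

Run the algorithm on $f_{v,0}$ with $v\sim N(0,I/D)$. A query $(x_1,y)$ is within $\delta$ of $x_v$ only if $\norm{v-2y/(ar)}\le1/4$. Conditionally on $\cH$, Lemma~\ref{lem:post} and \eqref{eq:small} show that some query does this with probability at most $Te^{-cD}$. For large $d$, with probability at least $1/2$, no query does so and $\norm v\le2$.

On this event, the runs on $f_v^+$, $f_v^-$ and $f_{v,0}$ with the same seed and noises coincide. Their common output errs by at least $\frac a2\delta^{\beta-1}$ for one of the two signs. Hence $\cR_\beta\gtrsim r^{\beta-1}$, which completes the lower bound.

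\section{Matching upper bound}\label{sec:upper}

It suffices to succeed with constant probability, by the following lemma from Appendix~\ref{app:boost}.

\begin{lemma}[Amplification]\label{lem:boost}
If, for every $T$, some $T$-call algorithm has error at most $C\eps_T$ with probability at least $3/4$ on each $f\in\cF_\beta(d)$, then $\cR_\beta(T,d)\lesssim\eps_T$.
\end{lemma}

We may assume $h\le h_0$ for a small constant $h_0$, since otherwise the output $0$ has error at most $1\lesssim\eps_T$. Then $h^\beta=d/\sqrt T$ and $s=hd^{-1/\beta}$.

Spend $T/4$ calls on (F1) and move the origin to $x_0$. This changes $\psi(f)$ by a known number. From now on $\norm{\nabla f(x)}\le3\norm x+6$, and $H=\nabla^2f(0)$.

\subsection{Measuring derivatives}

Choose weights $\lambda_1,\dots,\lambda_{k+1}$ with $\sum_m\lambda_mm^i=\mathbf 1_{i=0}$ for $0\le i\le k$. With $\zeta\sim N(0,I/d)$, define
\[
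\partial_v^tg(x)=\norm v\sum_m\lambda_m\frac{g(x+mtv/\norm v)-g(x-mtv/\norm v)}{2mt},
\qquad
S_bg(x)=\sum_m\lambda_m\E g(x+mb\zeta),
\]
and $\partial_0^tg=0$. For $1\le j\le k$ and a list $v=(v_1,\dots,v_{j-1})$, put $\pi(v)=\prod_i\norm{v_i}$ and
\[
A_j(v)=D^jf(0)[v_1,\dots,v_{j-1},\cdot\,],\qquad
A_j^b(v)=\nabla S_b\partial_{v_1}^b\cdots\partial_{v_{j-1}}^bf(0).
\]
Both are vectors in $\R^d$. The first is multilinear in $v$, while the second in general is not. Call a map $F$ \emph{$L$-regular} if $\norm{F(v)}\le L\pi(v)$ and $F$ is Lipschitz in each $v_i$ with constant $L\prod_{i'\ne i}\norm{v_{i'}}$.

\begin{lemma}[Derivative measurements]\label{lem:meas}
Let $0<t\le b\le1$ and $n\ge d$.
\begin{enumerate}
\item[(a)] $A_j-A_j^b$ is $Cb^{\beta-j}$-regular.
\item[(b)] Given $v$, one can use $Cn$ calls to obtain
\[
A_j^b(v)+\frac{c_jd\,\pi(v)}{\sqrt n\,b^j}(\zeta+\eta),
\]
where $c_j\le C$ is a constant, $\zeta\sim N(0,I/d)$, $\E\eta=0$ and $\norm\eta_{L^2}\le C/\sqrt d$.
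\item[(c)] Given $v$ and $z$, one can use $Cn$ calls to obtain
\[
\ip z{A_j(v)-A_j^b(v)}+\varphi_v(z)+\eta',
\qquad\norm{\eta'}_{L^2}\le\frac{C\norm z\pi(v)}{\sqrt n\,t^j},
\]
where the deterministic function $\varphi_v$ is odd and $Ct^{\beta-j}\pi(v)$-Lipschitz. The same holds with $A_j^b$ replaced by $0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:meas}.

Spend another $T/4$ calls applying (F2) to $w\mapsto\frac12\ip w{Hw}-\ip uw$. Estimate gradients by part (b) with $j=2$, $b=h$ and $n=d$. The bias is $O(q)$, the second moment is $O(d/h^4)$, and there are order $T/d$ steps. We obtain $\norm{\widehat w}\le1$ with
\[
\E\norm{\widehat w-H^{-1}u}^2\lesssim q^2+\frac{d^2}{Th^4}=2q^2.
\]
By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:pilot}
\norm{x_f^\star}+\norm{\nabla f(0)}\le Cr,\qquad\norm{u-H\widehat w}\le Cq.
\end{equation}
The rest of the analysis is conditional on pilots satisfying \eqref{eq:pilot}.

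\subsection{Expansion into trees}

Consider finite ordered rooted trees in which each node has at most $k-1$ children and the root has at least one. To a node $i$ of degree $p+1$, attach the $p$-linear map
\begin{equation}\label{eq:nodes}
F_i(v)=
\begin{cases}
\mathbf 1_{p=0}\,u-\dfrac{A_{p+2}(\widehat w,v)}{(p+1)!}&\text{if $i$ is the root},\\[8pt]
\mathbf 1_{p=1}\,v_1-\dfrac{A_{p+1}(v)}{2\,p!}&\text{otherwise}.
\end{cases}
\end{equation}
The form $F_i[v,z]=\ip{F_i(v)}z$ is symmetric. Contracting these forms along all edges of a tree $\cT$ gives a number $\val(\cT)$.

Call a non-root node a \emph{tip} if it has degree one and a \emph{link} if it has degree two.

\begin{lemma}[Tree expansion]\label{lem:tree}
The norm $\norm{F_i}$ is at most $Cr$ at a tip, $1/2$ at a link, $Cq$ at a root of degree one, and $C$ elsewhere. Moreover,
\begin{equation}\label{eq:expansion}
\psi(f)=-\ip{\widehat w}{\nabla f(0)}+\sum_{\cT}\val(\cT)+O(r^{\beta-1}),
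\end{equation}
where the sum is over trees with at most $k-1$ tips and at most $C\log(1/h)$ nodes. Each such tree has fewer than $2k$ nodes that are not links, and at most $CN^{2k}$ such trees have $N$ nodes.
\end{lemma}

The proof is in Appendix~\ref{app:tree}. Using $T/4$ calls, Lemma~\ref{lem:meas}(c) with $j=1$ and $t=s$ estimates the first term of \eqref{eq:expansion} with $L^2$ error $O(s^{\beta-1})$. It remains to estimate the trees.

\subsection{An exact telescoping identity}

Fix a tree from \eqref{eq:expansion} with $N$ nodes. Put
\[
\kappa=\max\{q,d^{-1/\beta}\},\qquad
\rho=h\kappa=\max\{r,s\},\qquad
\gamma=\frac{\beta-2}{2\beta-7/2}<\frac12.
\]
Let $L\ge0$ be the largest integer with $2^{-L}\ge\kappa^\gamma$. For $0\le\ell\le L$, define the following quantities, suppressing the index $\ell$:
\begin{gather*}
\theta=2^{-\ell},\qquad b=h\theta,\qquad t=\rho/\theta,\qquad
\tau=r/\theta,\qquad\mu=\tau/b=q/\theta^2,\\
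\Gamma=C_0N^{k+3}(\ell+1),\qquad n=\lceil T/\Gamma^2\rceil.
\end{gather*}
Here $b$ is the bandwidth for vector measurements and $t$ is the step for scalar ones. The constant $C_0\ge1$ will be fixed by the budget. Since $\theta^2\ge\kappa^{2\gamma}\ge\kappa$,
\begin{equation}\label{eq:order}
d^{-1/2}\le\theta^\beta,\qquad\tau\le t\le b\le1,\qquad\tau\le\mu\le q^{1-2\gamma}.
\end{equation}
Both $N$ and $L$ are $O(\log(1/h))$. By decreasing $h_0$, we can thus ensure that $T/\Gamma^2\ge d$ and that $\Gamma\mu$ is below any prescribed constant.

A \emph{configuration} assigns a level to each node, and the level determines an approximation $\widetilde F_i$ of $F_i$.
\begin{itemize}
\item At level $\ell\in\{0,\dots,L\}$, replace $A_j$ by $A_j^b$ in \eqref{eq:nodes}. The node evaluates $\widetilde F_i$ by Lemma~\ref{lem:meas}(b), with the $b$ and $n$ of its own level.
\item At level $-1$, allowed only for nodes of degree one, $\widetilde F_i=0$ and there is no noise.
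\item At level $\infty$, used only in the analysis, $\widetilde F_i=F_i$ and there is no noise.
\end{itemize}

Let $e$ be a directed edge leaving node $i$, and let $\bar e$ be its reversal. The \emph{inputs} of $e$ are the edges $e_1,\dots,e_p$ entering $i$ other than $\bar e$. The nodes \emph{behind} $e$ are those on the same side of it as $i$. Recursively, the \emph{message} $M_e$ is a fresh noisy evaluation of $\widetilde F_i(M_{e_1},\dots,M_{e_p})$. Define its mean and its residual by
\[
m_e=\E M_e,\qquad Z_e=(F_i-\widetilde F_i)(M_{e_1},\dots,M_{e_p}).
\]
The input messages come from disjoint subtrees and are independent. As $F_i$ is multilinear and the evaluation noise is centered,
\begin{equation}\label{eq:resid}
\E Z_e=F_i(m_{e_1},\dots,m_{e_p})-m_e.
\end{equation}
Associate with the configuration the number
\[
\cB=\sum_iF_i[m_e:e\text{ enters }i]-\sum_{\{e,\bar e\}}\ip{m_e}{m_{\bar e}}.
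\]

\begin{lemma}[Changing one node]\label{lem:bethe}
If every level is $\infty$, then $\cB=\val(\cT)$. If every node of degree one has level $-1$, then $\cB=0$. If two configurations differ only at node $i$, then
\begin{equation}\label{eq:increment}
\cB'-\cB=\sum_{e\text{ pointing away from }i}\ip{m'_e-m_e}{\E Z_{\bar e}}.
\end{equation}
\end{lemma}

\begin{proof}
Pair each node other than $i$ with the edge that enters it from the side of $i$. By \eqref{eq:resid},
\[
\cB=F_i[m_e:e\text{ enters }i]+\sum_{e\text{ pointing away from }i}\ip{m_e}{\E Z_{\bar e}}.
\]
Messages and residuals pointing toward $i$ do not depend on its level, which proves \eqref{eq:increment}. At level $\infty$, all residuals vanish and the first term is the full contraction. If all nodes of degree one send zero, every message is zero.
\end{proof}

To sample the difference in \eqref{eq:increment}, compute the messages pointing toward $i$ once. Then compute those pointing away from $i$ twice, once in each configuration, with fresh calls. Set $\Delta_e=M'_e-M_e$, so that $\E\Delta_e=m'_e-m_e$.

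\subsection{Concentration and near symmetry}

For a random vector $X$, define
\[
\mathsf S(X)=\max\Big\{\norm X_{L^2},\ \sup_\varphi\sqrt{d\Var\varphi(X)}\Big\},
\qquad
\mathsf O(X)=\sup_{\varphi\text{ odd}}\norm{\varphi(X)}_{L^2},
\]
where $\varphi:\R^d\to\R$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\mathsf S(\zeta)\le1$. Taking linear $\varphi$ gives $\norm{\E X}\le\mathsf O(X)$.

A configuration belongs to \emph{stage} $\ell$ if its levels lie in $\{\ell-1,\ell,\infty\}$. In that stage, let $\omega_e=\tau$ if $e$ points toward the root, and $\omega_e=\mu$ otherwise. If there are $l_e$ links and $g_e$ other nodes behind $e$, put
\[
\nu_e=(K\Gamma)^{g_e}(3/4)^{l_e}\omega_e,
\]
where $K$ is a sufficiently large constant.

\begin{lemma}[Message bounds]\label{lem:msg}
For configurations in stage $\ell$,
\[
\mathsf S(M_e)\le\nu_e,\qquad
\mathsf S(Z_e)\le\theta^\beta\nu_e,\qquad
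\mathsf O(\Delta_e)\le6N\theta^\beta\nu_e.
\]
\end{lemma}

\begin{proof}
Let $e$ leave $i$ and have inputs $e_1,\dots,e_p$. Put $\Pi=\prod_m\nu_{e_m}$. Let $\sigma=\mu b^{-p}$ if $i$ is the root, and $\sigma=\tau b^{-p}$ otherwise.

We have $b^{\beta-1}=\theta^\beta\tau$ and $d/(\sqrt n\,b)\le\Gamma\tau$. By Lemma~\ref{lem:meas}, $F_i-\widetilde F_i$ is $C\theta^\beta\sigma$-regular, and the evaluation noise is $\pi(v)(\zeta+\eta)$ times a deterministic coefficient of size at most $C\Gamma\sigma$. At level $-1$ we have $\theta=1$, and the regularity claim follows from \eqref{eq:pilot}.

\emph{Step 1: comparing scales.} For any fixed $C_1$, we can choose $K$ and $h_0$ so that
\begin{equation}\label{eq:dominate}
\big(\max\{1,p\}\norm{F_i}+C_1\Gamma\sigma\big)\Pi\le\nu_e.
\end{equation}
At a link, this follows from $1/2+C_1\Gamma\mu\le3/4$. At any other node, it suffices to check that $(\norm{F_i}+\sigma)\prod_m\omega_{e_m}\le C\omega_e$. There are three cases.
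\begin{itemize}
\item If $p=0$, use $r\le\tau$ at a tip and $q\le\mu$ at the root.
\item At a root with $p\ge1$, the left side is at most $C\tau^p+\mu^{p+1}\le C\mu$.
\item At a non-root with $p\ge2$, one input has weight $\omega_e$ and the others have weight $\tau$. The left side is at most $(C\tau^{p-1}+\mu^p)\omega_e$.
\end{itemize}

\emph{Step 2: concentration.} We induct on the number of nodes behind $e$. If $F$ is $L'$-regular, independence and the Efron--Stein inequality give
\begin{equation}\label{eq:es}
\mathsf S\big(F(M_{e_1},\dots,M_{e_p})\big)\le\max\{1,\sqrt p\}\,L'\,\Pi.
\end{equation}
Applied to $F_i-\widetilde F_i$, this and \eqref{eq:dominate} bound $\mathsf S(Z_e)$. Applied to $\pi$, it shows that the product of the input norms has standard deviation at most $C\Pi/\sqrt d$. Replacing this product by its mean in the noise term yields
\begin{equation}\label{eq:gauss}
M_e=\widetilde F_i(M_{e_1},\dots,M_{e_p})+\alpha_e\zeta_e+\eta_e,
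\qquad
|\alpha_e|+\sqrt d\,\norm{\eta_e}_{L^2}\le C\Gamma\sigma\Pi\le\nu_e.
\end{equation}
Here $\alpha_e$ is deterministic. The vector $\zeta_e$ is independent of all earlier measurements, because its conditional law is always $N(0,I/d)$.

Adding $\alpha_e\zeta_e$ increases $\mathsf S$ by at most $|\alpha_e|$, and adding $\eta_e$ increases it by at most $\sqrt d\,\norm{\eta_e}_{L^2}$. The map $\widetilde F_i$ is $(\norm{F_i}+C\sigma)$-regular. Thus \eqref{eq:es} and \eqref{eq:dominate} give $\mathsf S(M_e)\le\nu_e$.

\emph{Step 3: symmetry.} We induct along the path from the changed node to $e$. Label the inputs so that $e_1$ is the preceding edge of that path. Subtracting the two copies of \eqref{eq:gauss} gives
\[
\Delta_e=X+G+\big(Z_e-Z'_e+\eta'_e-\eta_e\big),
\]
where
\[
X=F_i(\Delta_{e_1},M_{e_2},\dots,M_{e_p}),\qquad G=\alpha'_e\zeta'_e-\alpha_e\zeta_e.
\]
If $e$ leaves the changed node, the same formula holds with $X=0$. The term in parentheses has $L^2$ norm at most $4\theta^\beta\nu_e$, by \eqref{eq:order}.

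Let $\varphi$ be odd and $1$-Lipschitz. The centered Gaussian vector $G$ is independent of $X$, and $\bar\varphi(x)=\E\varphi(x+G)$ is again odd and $1$-Lipschitz. By the Poincar\'e inequality,
\[
\norm{\varphi(X+G)-\bar\varphi(X)}_{L^2}\le2\nu_e/\sqrt d\le2\theta^\beta\nu_e.
\]
The messages $M_{e_2},\dots,M_{e_p}$ are independent of $\Delta_{e_1}$. Given them, $\bar\varphi(X)$ is an odd Lipschitz function of $\Delta_{e_1}$, so
\[
\norm{\bar\varphi(X)}_{L^2}\le\norm{F_i}\,\Pi\,\mathsf O(\Delta_{e_1})/\nu_{e_1}.
\]
By \eqref{eq:dominate}, the ratio $\mathsf O(\Delta_e)/\nu_e$ therefore grows by at most $6\theta^\beta$ per edge. The path has fewer than $N$ edges.
\end{proof}

\subsection{The estimator and its error}

Start with the nodes of degree one at level $-1$ and all others at level $0$, so that $\cB=0$. For $\ell=0,\dots,L$, raise the nodes to level $\ell$ one at a time. Estimate each resulting term of \eqref{eq:increment} as follows.
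\begin{enumerate}
\item Sample $\Delta_e$.
\item Independently, sample the input messages of $\bar e$.
\item Measure $\ip{\Delta_e}{Z_{\bar e}}$ by Lemma~\ref{lem:meas}(c), with $z=\Delta_e$ and the $t$ and $n$ of stage $\ell$.
\end{enumerate}
The sum of these measurements is the estimate of $\val(\cT)$.

\paragraph{Number of calls.}
A stage has at most $N^2$ terms, each costing at most $CNT/\Gamma^2$ calls. Over all trees and stages, the cost is at most
\[
C\sum_{N\ge2}\sum_{\ell\ge0}\frac{N^{2k+3}\,T}{C_0^2N^{2k+6}(\ell+1)^2}\le\frac T4
\]
for a suitable $C_0$.

\paragraph{Sampling error.}
Put $\Lambda=(K\Gamma)^{2k}(3/4)^{N-2k}$. Each node is behind exactly one of $e$ and $\bar e$, and exactly one of these edges points toward the root. Hence $\nu_e\nu_{\bar e}\le\Lambda\tau\mu=\Lambda qr\theta^{-3}$. Write
\[
\ip{\Delta_e}{Z_{\bar e}}-\ip{\E\Delta_e}{\E Z_{\bar e}}
=\ip{\Delta_e-\E\Delta_e}{Z_{\bar e}}+\ip{\E\Delta_e}{Z_{\bar e}-\E Z_{\bar e}}.
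\]
By Lemma~\ref{lem:msg}, $\norm{\Delta_e}_{L^2}\le2\nu_e$, and every unit linear functional of $\Delta_e$ has standard deviation at most $2\nu_e/\sqrt d$. By independence, the displayed difference has $L^2$ norm at most
\begin{equation}\label{eq:err1}
\frac{4\theta^\beta\nu_e\nu_{\bar e}}{\sqrt d}
\le4\Lambda\frac{qr}{\sqrt d}\,\theta^{\beta-3}\le4\Lambda\theta\eps_T.
\end{equation}
The last inequality is immediate for $\beta\ge4$. For $\beta<4$, use
\[
q/\sqrt d\le\kappa^{1+\beta/2}\le\kappa^{\beta-1}\theta^{4-\beta},
\qquad r\kappa^{\beta-1}=\rho^{\beta-1}\le\eps_T.
\]

\paragraph{Measurement error.}
Suppose the node entered by $e$ uses $A_j$. Let $v$ be the list passed to Lemma~\ref{lem:meas}(c), which includes $\widehat w$ at the root.

Among the $j$ vectors $(v,\Delta_e)$, exactly $j-1$ belong to edges pointing toward the root. The remaining one is $\widehat w$ or has weight $\mu\le1$. The subtrees behind these edges are disjoint and cover all nodes but one. Therefore
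\[
\nu_e\norm{\pi(v)}_{L^2}\le\Lambda\tau^{j-1}\le\Lambda t^{j-1}.
\]
The function $\varphi_v$ is odd, and $v$ is independent of $\Delta_e$. Lemmas~\ref{lem:meas}(c) and~\ref{lem:msg} thus give
\begin{align}
\norm{\varphi_v(\Delta_e)}_{L^2}&\le CN\Lambda\theta^\beta t^{\beta-1}=CN\Lambda\theta\rho^{\beta-1},\label{eq:err2}\\
\norm{\eta'}_{L^2}&\le\frac{C\Lambda\Gamma}{\sqrt T\,t}\le C\Lambda\Gamma\theta s^{\beta-1}.\label{eq:err3}
\end{align}
Near symmetry supplies the factor $\theta^\beta$ in \eqref{eq:err2}. Without it, the bound would grow from stage to stage.

\paragraph{Stopping error.}
In the analysis only, continue stage $L$ by raising each node to level $\infty$. Lemmas~\ref{lem:bethe} and~\ref{lem:msg} show that the value of $\cB$ with all levels equal to $L$ differs from $\val(\cT)$ by at most
\begin{equation}\label{eq:err4}
6N^3\Lambda qr\theta^{2\beta-3}
\le CN^3\Lambda\theta^{1/2}qr\kappa^{\beta-2}
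\le CN^3\Lambda\theta^{1/2}\eps_T.
\end{equation}
Here we used $\theta=2^{-L}<2\kappa^\gamma$, the definition of $\gamma$, and $q\le\kappa$.

\paragraph{Summation.}
By \eqref{eq:err1}--\eqref{eq:err4}, the total $L^2$ error over all trees is at most
\[
C\eps_T\sum_{N\ge2}\sum_{\ell\ge0}N^{2k+3}\,\Gamma^{2k+1}(3/4)^N2^{-\ell/2}\le C\eps_T,
\]
because $\Gamma$ is polynomial in $N$ and $\ell$. Substituting the estimates into \eqref{eq:expansion} gives conditional $L^2$ error $O(\eps_T)$ on the event \eqref{eq:pilot}, using at most $T$ calls in all. By Markov's inequality, the error is $O(\eps_T)$ with overall probability at least $3/4$. Lemma~\ref{lem:boost} completes the proof of Theorem~\ref{thm:main}.

\section{Scope, boundaries, and interpretation}\label{sec:scope}

\paragraph{A third regime appears above $\beta=4$.}
Let $T\ge d^2$. For $2<\beta\le4$, the hidden bump determines the rate up to $T\asymp d^{2+2/(\beta-2)}$, and the one-dimensional term determines it afterwards. For $\beta>4$, the hidden Hessian row dominates in the intermediate range
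\[
d^{2+\beta/(\beta-2)^2}\lesssim T\lesssim d^3.
\]

\paragraph{What one correction gives.}
By Lemma~\ref{lem:tree}, each tree has value $O(2^{-N}qr)$, since it has either a root of degree one and a tip, or at least two tips. Also $r^{\beta-1}\le qr$. Keeping only the first term of \eqref{eq:expansion} thus gives error $O(s^{\beta-1}+qr)$, as listed in Table~\ref{tab}. For $\beta=3$, this bound becomes dimension-free at $T\asymp d^6$, while the true threshold is $d^4$.

\paragraph{At $\beta=2$ there is no saving.}
Consider the class defined by $I\preceq\nabla^2f\preceq3I$ and $\norm{x_f^\star}\le1$ alone. The argument of Section~\ref{sec:bump} applies with $\beta=2$ whenever $d$ is large and $T\le e^{cd}$ for a small constant $c$. It gives error at least $c\min\{1,(d^2/T)^{1/4}\}$, which is the rate for the whole minimizer \citep[Section~5]{source}. In this range of budgets, all of the gain comes from higher smoothness.

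\paragraph{Other targets.}
The upper bound also holds for $\phi(x_f^\star)$, where $\phi$ is known, $\norm{D^j\phi}\le1$ for $1\le j\le k-1$, and $D^{k-1}\phi$ is $(\beta-k)$-H\"older with constant one. Take $u=\nabla\phi(x_0)$, and for $p\ge1$ add the known form $D^{p+1}\phi(x_0)/(p+1)!$ to the root in \eqref{eq:nodes}. The bounds and Taylor remainder in Lemma~\ref{lem:tree} keep their order, and known terms cancel in every residual.

We do not determine the rate for a number of coordinates that grows with $d$. Our constants are not uniform in $\beta$.

\section{Conclusion}

One coordinate of the minimizer has the same quadratic dimension cost as the whole vector at constant accuracy, and no dimension cost at sufficiently high accuracy. Two obstructions account exactly for the transition: the learner cannot inspect a small neighborhood of the minimizer, and cannot resolve how the chosen coordinate interacts with the others. Telescoping noisy derivative computations over bandwidths removes every other source of error, with no logarithmic loss.

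\appendix

\section{Admissibility of the hard families}\label{app:adm}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
We follow \citet[Lemma~4.1]{source}. On the unit ball, $\norm x^2$ and $\ip vx+x_1\ip wx$ have all derivatives bounded independently of $d$. By the chain and product rules, a bump $G$ with $b=1$ has $\norm{D^jG}\le C$ for $j\le k+1$. Hence
\[
\norm{D^kG(x)-D^kG(y)}\le C\min\{1,\norm{x-y}\}\le C\norm{x-y}^{\beta-k}.
\]
A general bump is a translate of $b^\beta G(\cdot/b)$. It has the same H\"older seminorm and Hessian norm at most $Cb^{\beta-2}\le C$. The quadratic has Hessian $2I$ and seminorm zero, so a small $a$ suffices.
\end{proof}

\section{Derivative measurements}\label{app:meas}

\begin{proof}[Proof of Lemma~\ref{lem:meas}]
All the operators are convolutions, so they commute. The operator $\partial_v^t$ uses a signed measure of total variation at most $C\norm v/t$, supported in the ball of radius $(k+1)t$. On polynomials of degree at most $k$, it is the exact directional derivative, and $S_b$ is the identity.

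Write $f=P+R$, with $P$ the Taylor polynomial of degree $k$ at $0$. Then $\norm{D^iR(x)}\le\norm x^{\beta-i}$ for $i=1,2$.

We use one observation repeatedly. If a scalar or vector function $G$ is $L'$-Lipschitz on the ball of radius $(k+1)t$, then
\begin{equation}\label{eq:obs}
z\mapsto\partial_z^tG(0)\quad\text{is odd and $CL'$-Lipschitz on $\R^d$.}
\end{equation}
Indeed, this map is bounded by $CL'$ and $CL'$-Lipschitz on the unit sphere, and is positively homogeneous of degree one.

(a) We have $A_j^b(v)-A_j(v)=\partial_{v_1}^b\cdots\partial_{v_{j-1}}^bS_b\nabla R(0)$. Every fixed moment of $\norm\zeta$ is bounded independently of $d$. So on a ball of radius $Cb$, the map $S_b\nabla R$ is bounded by $Cb^{\beta-1}$ and is $Cb^{\beta-2}$-Lipschitz. This settles $j=1$. For $j\ge2$, apply \eqref{eq:obs} to one difference and the total variation bound to the others.

(b) Let $G=\partial_{v_1}^b\cdots\partial_{v_{j-1}}^bf$ and
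\[
g(z)=\sum_m\lambda_m\frac{G(mbz)-G(-mbz)}{2mb}.
\]
Draw independent $\zeta_1,\dots,\zeta_n\sim N(0,I/d)$. Evaluate each $g(\zeta_i)$ with a fresh call for every term in its expansion. This gives $Y_i=g(\zeta_i)+c_j\pi(v)b^{-j}\xi_i$, where the $\xi_i$ are standard normal, independent of each other and of the directions. Return $(d/n)\sum_iY_i\zeta_i$. By Gaussian integration by parts, its mean is $\E\nabla g(\zeta_1)=A_j^b(v)$.

For the noise part, $\sum_i\xi_i\zeta_i=\norm\xi\,\zeta$, where $\zeta\sim N(0,I/d)$ is independent of $\xi=(\xi_i)$. Moreover,
\[
\big\|\norm\xi/\sqrt n-1\big\|_{L^2}\le\sqrt{2/n}\le\sqrt{2/d}.
\]
For the signal part, $g$ is odd and $\norm{\nabla g(z)}\le C\pi(v)b^{1-j}(1+\norm z)$. The Poincar\'e inequality, applied to $g$ and then to $g^2$, gives $\norm{g(\zeta_1)}_{L^4}\le C\pi(v)b^{1-j}/\sqrt d$. The centered signal part therefore has $L^2$ norm at most $C\sqrt{d/n}\,\pi(v)b^{1-j}$. Both deviations are centered and fit within the stated bound on $\eta$.

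(c) Average $n$ unbiased evaluations of
\[
\partial_z^t\partial_{v_1}^t\cdots\partial_{v_{j-1}}^tf(0)-\partial_z^tS_bG(0),
\]
drawing one $\zeta$ per evaluation for $S_b$. The observation noise in one evaluation has standard deviation at most $C\norm z\pi(v)t^{-j}$. Since $\norm{\nabla f(x)}\le3\norm x+6$, the randomness of $\zeta$ contributes at most $C\norm z\pi(v)b^{1-j}$. This gives the bound on $\eta'$.

The first term exceeds $\ip z{A_j(v)}$ by $\partial_z^t\partial_{v_1}^t\cdots\partial_{v_{j-1}}^tR(0)$. By \eqref{eq:obs}, this is odd and $Ct^{\beta-j}\pi(v)$-Lipschitz in $z$.

Next, $[S_bG]_\beta\le C\pi(v)b^{1-j}$. Applying \eqref{eq:obs} to the Taylor remainder of $S_bG$ shows that $\partial_z^tS_bG(0)-\ip z{A_j^b(v)}$ is odd, with Lipschitz constant at most $Ct^{\beta-1}\pi(v)b^{1-j}\le Ct^{\beta-j}\pi(v)$. Let $\varphi_v$ be the difference of these two errors. For the last assertion, omit the second term.
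\end{proof}

\section{The tree expansion}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a unit vector $z$, the function $t\mapsto D^2f(tz)[z,z]$ is bounded by $3$. On $[-1,1]$, it is within $1$ of its Taylor polynomial of degree $k-2$, whose coefficients are therefore bounded by $C$. Polarization gives $\norm{D^jf(0)}\le C$ for $2\le j\le k$. Together with \eqref{eq:pilot} and $\norm{I-H/2}\le1/2$, this proves the bounds on $\norm{F_i}$.

Let $\Phi(x)$ be the sum over $0\le p\le k-1$ of the non-root maps in \eqref{eq:nodes}, with all arguments equal to $x$. Let $\Psi(x)$ be the corresponding sum of root forms over $0\le p\le k-2$. Expanding $\nabla f(x_f^\star)=0$ at the origin gives
\[
x_f^\star=\Phi(x_f^\star)+O(r^{\beta-1}),\qquad
\psi(f)=-\ip{\widehat w}{\nabla f(0)}+\Psi(x_f^\star)+O(r^{\beta-1}).
\]

A \emph{branch} is an ordered tree of non-root nodes with one free edge at its top. Its contraction is a vector whose norm is at most the product of the node norms. Give weight $z$ to tips, $1/2$ to links and $C$ to other nodes. Branches with a fixed number of tips are subdivisions of finitely many shapes, so their total weight is finite. The resulting power series $y(z)$ satisfies
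\[
y=z+\frac y2+C\sum_{p=2}^{k-1}y^p,\qquad y(0)=0.
\]
This equation has a unique formal solution, which converges near zero by the analytic implicit function theorem.

Take $z=Cr$, with $h_0$ small. The sum $\widetilde x$ of all branches converges absolutely, has norm $O(r)$, and satisfies $\widetilde x=\Phi(\widetilde x)$. On a ball of radius $O(r)$, the map $\Phi$ is $3/4$-Lipschitz and $\Psi$ is $C$-Lipschitz. Thus $\Psi(x_f^\star)=\Psi(\widetilde x)+O(r^{\beta-1})$.

By multilinearity, $\Psi(\widetilde x)$ is the sum of $\val(\cT)$ over all trees. This sum is majorized by $C\sum_{p=1}^{k-1}y(z)^p$. Trees with at least $k$ tips therefore contribute $O(r^k)=O(r^{\beta-1})$.

A remaining tree has one root, at most $k-1$ tips, and at most $k-2$ other branching nodes. It subdivides one of finitely many shapes with fewer than $2k$ edges. Hence at most $CN^{2k}$ remaining trees have $N$ nodes, and each has $|\val(\cT)|\le C2^{-N}$. For a large enough $C$, those with $N>C\log(1/h)$ contribute $O(r^{\beta-1})$.
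\end{proof}

\section{From constant probability to mean square}\label{app:boost}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
We intersect confidence intervals, as in \citet{dllo}. For each $j\ge1$, let $\psi_j$ be the median of $2j-1$ independent runs, each with budget $\lfloor T/(4j^3)\rfloor$. A run with budget zero returns $0$. The total number of calls is at most $T\sum_j1/(2j^2)<T$.

By \eqref{eq:scales}, each run has error at most $\delta_j=Cj^{3\beta}\eps_T$ with probability at least $3/4$. This includes runs with budget zero, because $\eps_T\ge T^{-1/2}$. By Hoeffding's inequality, $I_j=[\psi_j-\delta_j,\psi_j+\delta_j]$ misses $\psi(f)$ with probability at most $e^{-(2j-1)/8}$.

Let $J$ be the least index with $\bigcap_{j\ge J}I_j\ne\emptyset$, and return the midpoint of this intersection. The intervals with budget zero are nested, so this is a finite computation.

If every $I_j$ with $j\ge j_0$ contains $\psi(f)$, then $J\le j_0$ and the output lies in $I_{j_0}$. The error thus exceeds $2\delta_{j_0}$ with probability at most $Ce^{-j_0/4}$. Summing this tail bound gives mean squared error $O(\eps_T^2)$.
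\end{proof}

\end{document}
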